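# A CONVERSE TO FENCHEL-TYPE STRONG DUALITY FOR INVARIANT CLASSES OF COERCIVE MIXED-INTEGER OBJECTIVES

Claude

*Autonomous unpublished manuscript*

Four of the multiobjective duals of Boţ and Wanka use each objective function only through its own conjugate. We ask which assumptions can replace convexity in the strong duality theorems for these duals. Our objectives are real-valued, lower semicontinuous and of superlinear growth on $\mathbb R^r\times\mathbb Z^n$, $r+n\ge2$. They are drawn from a class that is invariant under translations, permutations of the integer variables and addition of linear functions.

We determine all such classes for which strong duality holds at every supported solution of every unconstrained problem with $m\ge 2$ objectives. After a common shear, each objective must be a convex function of the continuous variables plus a function of the integer variables. For $m=2$ the latter functions are all $L^\natural$-convex or all $M^\natural$-convex. For $m,n\ge3$ the second alternative shrinks to separable convex functions plus a convex function of the sum of the variables. In particular, Murota's discrete Fenchel duality theorem has a converse for such classes.

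*Keywords:* Conjugate duality; Multiobjective mixed-integer optimization; Strong duality; Discrete convex analysis

*Mathematics Subject Classification 2020:* 49N15, 52B40, 90C11, 90C29

## 1 Introduction

Boţ and Wanka [1] attached six duals to a multiobjective optimization problem and proved strong duality for convex data. Four of them, $(D_1)$, $(D_\alpha)$, $(D_{FL})$ and $(D_F)$, involve the objectives only through the individual conjugates $f_1^*,\dots,f_m^*$. This distinguishes them from the Lagrange-type dual $(D_L)$ of Jahn [2]. The first three have the same maximal elements even for nonconvex data, so strong duality holds for all of them or for none. Our aim is to find out for which kinds of objectives it holds.

Several sufficient conditions are known. Convexity was weakened in [3]. On the integer lattice, following work on submodular functions (cf. [4], [5]), Murota proved Fenchel duality for two $L^\natural$-convex functions and for two $M^\natural$-convex functions (cf. [6]). Murota and Tamura [7] paired an integrally convex function with a separable one, and Iwamasa [8] has recently studied L- and M-convexity over classical root systems.

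Results in the converse direction include the maximality of gross substitutes, due to Gul and Stacchetti [9], and the unimodularity theorems of Danilov and Koshevoy [10] and of Baldwin and Klemperer [11]. These start from a rich class: it contains prescribed test functions, or is closed under Minkowski sums or intersections, or contains all functions with given edge directions. The classes considered here may be generated by a single arbitrary function.

Under the assumptions $(A_c)$ and $(A_{inv})$ below, we obtain a complete list of the classes with strong duality (Theorem 6.1). A special case is the following. Suppose that $\psi:\mathbb Z^n\to\mathbb R$ grows superlinearly, and that there is no Fenchel duality gap between any two of its translated, permuted and linearly perturbed copies. Then $\psi$ is $L^\natural$-convex or $M^\natural$-convex. The sufficiency part of Theorem 6.1 follows from known results. The necessity part is, to our knowledge, new.

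In section 2 we turn vector strong duality into an intersection property of sets of minimizers. For scalar problems this point of view is familiar from [10], [11] and [12]. Section 3 splits off the continuous variables, and sections 4 and 5 treat the integer ones. Section 6 contains the main theorem and examples concerning its assumptions.

Let $N=r+n$ and $G=\mathbb R^r\times\mathbb Z^n\subseteq\mathbb R^N$, with points $x=(u,z)$. The cases $r=0$ and $n=0$ are allowed. The primal problem is

$$(P)\quad \operatorname*{v-min}_{x\in\mathcal A} f(x),\qquad \mathcal A=\{x\in\mathbb R^N: g(x)\in -K\},$$

where $f=(f_1,\dots,f_m)^T$, $g:\mathbb R^N\to\mathbb R^k$, and $K\subseteq\mathbb R^k$ is a closed convex cone with nonempty interior. Integrality is expressed by $\operatorname{dom}f_i=G$. We call $(P)$ *unconstrained* if $K=\mathbb R_+$ and $g\equiv-1$.

DEFINITION 1.1 A point $\bar x\in\mathcal A\cap G$ is a *supported solution* to $(P)$ if it minimizes $\sum_i\lambda_if_i$ over $\mathcal A$ for some $\lambda\in\operatorname{int}\mathbb R^m_+$.

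For convex problems these are the properly efficient solutions (cf. [13]). In general, they are the only solutions whose values the duals in [1] can attain.

We write $e_i$ for the unit vectors of $\mathbb R^n$, $e_S=\sum_{i\in S}e_i$, $\mathbf 1=(1,\dots,1)^T$ and $e_0=0$.

DEFINITION 1.2 A function $\psi:\mathbb Z^n\to\mathbb R$ is called

(a) *$L^\natural$-convex* if $\psi(z)+\psi(z')\ge\psi(\lceil\frac{z+z'}2\rceil)+\psi(\lfloor\frac{z+z'}2\rfloor)$ for all $z,z'$;

(b) *$M^\natural$-convex* if, whenever $z_i>z'_i$, there is an index $j$, with $j=0$ or $z_j<z'_j$, such that $\psi(z)+\psi(z')\ge\psi(z-e_i+e_j)+\psi(z'+e_i-e_j)$;

(c) *sum-separable* if $\psi(z)=\theta_0(\mathbf 1^Tz)+\sum_{i=1}^n\theta_i(z_i)$, where all $\theta_i:\mathbb Z\to\mathbb R$ have nonnegative second differences.

The functions $f_i$ will be taken from a nonempty class $\mathcal H$ satisfying two assumptions:

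$$(A_c)\ \left|\ \begin{array}{l}\text{each } h\in\mathcal H \text{ maps }\mathbb R^N\text{ into }\mathbb R\cup\{+\infty\},\text{ is lower semicontinuous,}\\ \text{has domain } G,\text{ and satisfies } h(x)/\|x\|\to\infty \text{ as }\|x\|\to\infty;\end{array}\right.$$

$$(A_{inv})\ \left|\ \begin{array}{l}\text{if } h\in\mathcal H,\text{ then } x\mapsto h(\sigma x+b)+p^Tx \text{ belongs to }\mathcal H\text{ for all } b\in G,\\ \text{all } p\in\mathbb R^N\text{ and all permutations }\sigma\text{ of the integer variables.}\end{array}\right.$$

A function as in $(A_c)$ is called an *objective*, and a class satisfying both assumptions is called *invariant*. Thus $(A_{inv})$ says that membership in $\mathcal H$ does not depend on the origin, on the numbering of the integer variables or on linear terms.

## 2 The dual problems and the cells of the objectives

Let $h^*(p)=\sup_x\{p^Tx-h(x)\}$, and let $K^*$ be the dual cone of $K$. The image set $D_{FL}$ of the Fenchel-Lagrange dual consists of all $y\in\mathbb R^m$ such that

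$$\lambda^Ty\le-\sum_{i=1}^m\lambda_if_i^*(p_i)-(q^Tg)^*\Big(-\sum_{i=1}^m\lambda_ip_i\Big)$$

for some $\lambda\in\operatorname{int}\mathbb R^m_+$, $q\in K^*$ and $p_1,\dots,p_m\in\mathbb R^N$. The image set $D_L$ is defined in the same way by

$$\lambda^Ty\le\inf_{x\in\mathbb R^N}\Big[\sum_{i=1}^m\lambda_if_i(x)+q^Tg(x)\Big].$$

The dual problems ask for the sets $\operatorname{vmax}D_{FL}$ and $\operatorname{vmax}D_L$ of Pareto-maximal elements. By weak duality [1, Theorems 4.1 and 4.4], a value $f(\bar x)$ with $\bar x\in\mathcal A$ that belongs to one of the image sets is maximal in it.

DEFINITION 2.1 A class $\mathcal H$ is *$m$-exact* if $f(\bar x)\in D_{FL}$ for all $f_1,\dots,f_m\in\mathcal H$ and every supported solution $\bar x$ to the unconstrained problem.

Put $\partial h(x)=\{p:h(x)+h^*(p)=p^Tx\}$. For the unconstrained problem, Young's inequality gives

$$f(\bar x)\in D_{FL}\iff \sum_{i=1}^m\mu_ip_i=0\ \text{ for some }\mu\in\operatorname{int}\mathbb R^m_+\text{ and }p_i\in\partial f_i(\bar x).\tag{2.1}$$

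Let $h$ be an objective. Then $h^*$ and $\bar h=h^{**}$ are finite convex functions, and $\bar h$ grows superlinearly. Moreover, $\bar h$ is the convex hull of $h$, and the infimum defining this hull is attained [14, Corollary 3.47]. Hence, with $Z_h(p)=\operatorname{argmin}_x\{h(x)-p^Tx\}$,

$$P_h(p):=\operatorname{conv}Z_h(p)=\operatorname{argmin}_x\{\bar h(x)-p^Tx\}=\partial h^*(p).$$

We call the compact sets $P_h(p)$ the *cells* of $h$. They cover $\mathbb R^N$, and $\bar h$ is affine on each of them. It follows that two cells of $h$ that meet do so in a common face. Each set $\partial h(x)$ is convex and compact, being a closed convex subset of $\partial\bar h(x)$.

If $r=0$, the cells are lattice polytopes, that is, polytopes with integer vertices. Only finitely many of them meet a given bounded set, since $\partial\bar h$ and $\partial h^*$ map bounded sets to bounded sets. In particular, every cell is then a face of a full-dimensional cell.

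DEFINITION 2.2 The objectives $f_1,\dots,f_l$ are *compatible* if

$$\bigcap_{i=1}^lP_{f_i}(p_i)=\operatorname{conv}\bigcap_{i=1}^lZ_{f_i}(p_i)\qquad\text{for all }p_1,\dots,p_l\in\mathbb R^N.$$

A class has *property $(I_l)$* if any $l$ of its members, not necessarily distinct, are compatible.

THEOREM 2.1 *If the objectives $f_1,\dots,f_m$ are compatible and $g$ is affine, then $D_{FL}=D_L$.*

**Proof** Fix $\lambda\in\operatorname{int}\mathbb R^m_+$ and $q\in K^*$, and write $q^Tg(x)=\gamma-s^Tx$. The conjugate of this function is $-\gamma$ at $-s$ and $+\infty$ elsewhere. So it suffices to show that

$$\min_x\Big[\sum_i\lambda_if_i(x)-s^Tx\Big]=\max\Big\{-\sum_i\lambda_if_i^*(p_i):\sum_i\lambda_ip_i=s\Big\}.$$

Young's inequality gives "$\ge$". Let $x$ minimize $\sum_i\lambda_i\bar f_i-s^T(\cdot)$. By the sum rule there are $p_i\in\partial\bar f_i(x)$ with $\sum_i\lambda_ip_i=s$. All the cells $P_{f_i}(p_i)$ contain $x$, so the sets $Z_{f_i}(p_i)$ have a common point. This point and the vectors $p_i$ give equality. $\square$

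The converse needs an additional argument, because the weights $\mu$ in (2.1) may differ from those for which $\bar x$ was found.

THEOREM 2.2 *Let $\mathcal H$ be invariant and $m$-exact. Then $\mathcal H$ has property $(I_l)$ for $2\le l\le\min\{m,N\}$.*

**Proof** The class is $l$-exact. To see this, repeat the last objective, apply (2.1), and merge the repeated terms using the convexity of $\partial f_l(\bar x)$.

Let $f_1,\dots,f_l\in\mathcal H$, $h=\sum_if_i$ and $\bar x\in Z_h(s)$. We claim that

$$s\in\partial f_1(\bar x)+\dots+\partial f_l(\bar x).\tag{2.2}$$

Absorbing $s$ into $f_1$, we may assume $s=0$. The right-hand side is compact and convex, and it is nonempty by (2.1). If it does not contain $0$, some $w\in\mathbb R^N$ has a positive scalar product with all its elements. Since $l\le N$, we can choose linearly independent $a_1,\dots,a_{l-1}\in w^\perp$. Put $a_l=-\sum_{i<l}a_i$.

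For every $t>0$, the point $\bar x$ minimizes the sum of the functions $f_i+ta_i^T(\cdot)\in\mathcal H$. By (2.1) there are $\mu^t\in\operatorname{int}\mathbb R^l_+$ and $p_i^t\in\partial f_i(\bar x)$ with

$$\sum_i\mu_i^t=1,\qquad\sum_i\mu_i^t(p_i^t+ta_i)=0.$$

The $p_i^t$ are bounded. Therefore $\sum_i\mu^t_ia_i\to0$ as $t\to\infty$, which forces $\mu_i^t\to1/l$ for all $i$. We also have $w^T\sum_i\mu_i^tp_i^t=0$. Along a subsequence we obtain $p_i\in\partial f_i(\bar x)$ with $w^T\sum_ip_i=0$. This contradiction proves (2.2).

By (2.2), $\bar x$ also minimizes $\sum_i\bar f_i-s^T(\cdot)$, and $\bar f_i(\bar x)=f_i(\bar x)$ for all $i$. As $s$ was arbitrary, $h$ and $\sum_i\bar f_i$ have the same conjugate, so

$$\bar h=\bar f_1+\dots+\bar f_l.\tag{2.3}$$

It remains to see that (2.3) implies compatibility. Let $x\in\bigcap_iP_{f_i}(p_i)$ and $s=\sum_ip_i$. Then $x\in P_h(s)$ and $h^*(s)=\sum_if_i^*(p_i)$. The latter equality gives $Z_h(s)=\bigcap_iZ_{f_i}(p_i)$, so $x$ lies in the convex hull of this set. The opposite inclusion is trivial. $\square$

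Now let $\mathcal H$ be invariant with property $(I_2)$. A *tile* is a nonempty face of a cell of a member of $\mathcal H$. Translations by elements of $G$ and permutations of the integer variables map tiles to tiles. An intersection of faces of convex sets is a face of their intersection. Hence $(I_l)$ implies that

$$\text{the intersection of any } l\text{ tiles is the convex hull of its points in }G.\tag{2.4}$$

Let $E$ be the set of all $d=(\beta,v)\in G$ that are parallel to a one-dimensional tile and whose integer part $v$ is primitive, that is, has coprime entries. The set $E$ is invariant under $d\mapsto-d$ and under permutations of the integer variables.

For $a\in G$ put $\delta_ah(x)=h(x+a)-h(x)$, $x\in G$. We shall often use the identities

$$\delta_{a+b}h(x)=\delta_ah(x+b)+\delta_bh(x),\qquad\delta_{-a}h(x)=-\delta_ah(x-a).\tag{2.5}$$

PROPOSITION 2.3 *Let $\mathcal H$ be invariant with property $(I_2)$. Let $h\in\mathcal H$ and $x,a,b\in G$.*

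*(a) We have $P_h(p)\cap G=Z_h(p)$ for all $p$, and $h=\bar h$ on $G$.*

*(b) If $d\in E$ and a tile meets the open segment $(x,x+d)$, then it contains $[x,x+d]$.*

*(c) If $d\in E$, then $\delta_a\delta_{d-a}h\le0$ on $G$.*

*(d) If $x$ and $x+a+b$ lie in a face $F$ of a cell of $h$ and $\delta_a\delta_bh(x)\ge0$, then $x+a,x+b\in F$.*

**Proof** (a) The function $h^*$ is differentiable somewhere, so some cell of $h$ is a single point of $G$. If $x\in P_h(p)\cap G$, then a translate of $h$ has the cell $\{x\}$, and compatibility gives $x\in Z_h(p)$. Since the cells cover $G$, we get $h=\bar h$ on $G$.

(b) The endpoints of a one-dimensional tile lie in $G$. After a translation, therefore, some one-dimensional tile contains $[x,x+d]$. The points of $G$ on its line are $x+\mathbb Zd$. Now apply (2.4).

(c) By (b), a cell of $h$ containing $x+d/2$ contains $[x,x+d]$. Thus

$$h(x)+h(x+d)=2\bar h(x+d/2)\le h(x+a)+h(x+d-a).$$

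(d) Let the cell be $P_h(p)$. The inequality $h(x+a)+h(x+b)\le h(x)+h(x+a+b)$ and (a) show that $x+a,x+b\in Z_h(p)$. Their midpoint lies in the face $F$, so both points do. $\square$

## 3 The continuous variables

THEOREM 3.1 *Let $\mathcal H$ be invariant with property $(I_2)$. Then there is a vector $c\in\mathbb R^r$ such that every $h\in\mathcal H$ has the form*

$$h(u,z)=\varphi_h\big(u-(\mathbf 1^Tz)c\big)+\psi_h(z),\qquad(u,z)\in G,\tag{3.1}$$

*with $\varphi_h:\mathbb R^r\to\mathbb R$ convex and $\psi_h:\mathbb Z^n\to\mathbb R$.*

**Proof** By Proposition 2.3(a), all the functions $h(\cdot,z)$ are convex. We may therefore assume $r,n\ge1$. Put

$$\Lambda=\{d\in G:\ \delta_dh(u,z)\text{ does not depend on }u,\text{ for all }h\in\mathcal H,\ z\in\mathbb Z^n\}.$$

By (2.5), $\Lambda$ is a group, and it is invariant under permutations of the integer variables. If $(\beta,0)\in\Lambda$, then $h(j\beta,0)$ is affine in $j\in\mathbb Z$, so $\beta=0$ by superlinear growth.

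We first show that $E\subseteq\Lambda$. Let $(\beta,v)\in E$. By Proposition 2.3(b), the points $(u,z)$ and $(u+\beta,z+v)$ always lie in a common cell of $h$. So the convex functions $h(\cdot,z)$ and $h(\cdot+\beta,z+v)$ have a common subgradient at every $u$. Their difference is locally Lipschitz and has gradient zero almost everywhere. Hence it is constant.

Next we show that the projection $\Lambda_0$ of $\Lambda$ to $\mathbb Z^n$ is all of $\mathbb Z^n$. Fix $h\in\mathcal H$. Choose $\xi\in\mathbb R^r$ at which the countably many functions $h(\cdot,z)^*$ are all differentiable. Then the minimum

$$\omega(z)=\min_u\{h(u,z)-\xi^Tu\}$$

is attained at a unique point for each $z$, and $\omega$ is an objective on $\mathbb Z^n$. For $\eta\in\mathbb R^n$, the cell $P=P_h(\xi,\eta)$ is a polytope that projects onto $P_\omega(\eta)$. Its vertices have distinct integer parts. Hence adjacent vertices differ by an integer multiple of a vector in $E$, and all vertices are congruent modulo $\Lambda$.

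Let $x\in P\cap G$ lie in the relative interior of a face $F$ of positive dimension. Take $d\in E$ parallel to an edge of $F$. By Proposition 2.3(b), the largest $t$ with $x+td\in F$ is an integer. Thus $x$ is congruent to a point of $G$ in a proper face of $F$. By induction, all points of $P\cap G$ are congruent modulo $\Lambda$.

Consequently, the lattice points of each cell of $\omega$ lie in one coset of $\Lambda_0$. Cells that meet share a vertex, so they determine the same coset. The cells form a locally finite closed cover of the connected space $\mathbb R^n$. Hence only one coset occurs, and $\Lambda_0=\mathbb Z^n$.

It follows that $\Lambda$ is the graph of a homomorphism $\mathbb Z^n\to\mathbb R^r$. By permutation invariance, this homomorphism maps all $e_i$ to the same vector $c$. So $h(u,z)-h(u-(\mathbf 1^Tz)c,0)$ depends only on $z$, which is (3.1). $\square$

*Remark 3.1* Suppose that an invariant class $\mathcal H$ has the form (3.1). Then the functions $\psi_h+\text{const}$ form an invariant class $\Psi$ on $\mathbb Z^n$. In the coordinates $(u-(\mathbf 1^Tz)c,z)$, the sets $Z_h(p)$ are the products $Z_{\varphi_h}(\xi)\times Z_{\psi_h}(\eta)$. The first factors are convex, and any finite number of them can be made to meet by translations in $u$. Therefore $\mathcal H$ has property $(I_l)$ if and only if $\Psi$ has it.

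## 4 The edge directions and the $M^\natural$-convex case

In this section and the next, $n\ge2$ and $\Psi$ is an invariant class on $\mathbb Z^n$ with property $(I_2)$. Tiles and the set $E\subseteq\mathbb Z^n$ refer to $\Psi$.

The next proof begins with a congruence argument of a kind used for periodic triangulations (cf. [15]).

PROPOSITION 4.1 *Every vector in $E$ has the form $\pm e_S$ or $e_i-e_j$.*

**Proof** Suppose that $v,w\in E$ and $v-w\in t\mathbb Z^n$ for an integer $t\ge2$. The open segments $(0,v)$ and $\frac{v-w}t+(0,w)$ both contain $v/t$. Apply Proposition 2.3(b) to a one-dimensional tile containing $[0,v]$. It follows that $w=\pm v$.

If $|v_i-v_j|\ge2$, this applies to the vector $w\neq v$ obtained by exchanging $v_i$ and $v_j$. Then $w=-v$, so $v=\pm(e_i-e_j)$.

Otherwise the entries of $v$ differ by at most one, and we may assume $v\ge0$. Suppose that $v$ is not of the form $e_S$. Then $v\ge\mathbf 1$ and $v\ne\mathbf 1$. Fix $\psi\in\Psi$. The set of $b\in\mathbb Z^n$ with $\delta_{\mathbf 1}\delta_b\psi\le0$ on $\mathbb Z^n$ is closed under addition, by (2.5). By Proposition 2.3(c), it contains $\sigma v-\mathbf 1$ for every permutation $\sigma$. Summing over $\sigma$, we see that it contains $j\mathbf 1$ for some integer $j\ge1$. So $\delta_{j\mathbf 1}\psi(t\mathbf 1)$ is nonincreasing in $t\in\mathbb Z$, which contradicts superlinear growth. $\square$

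We shall use two known facts.

(F1) A lattice polytope is a generalized polymatroid if and only if each of its edges is parallel to some $e_i$ or $e_i-e_j$ (Tomizawa's theorem, cf. [5, Theorems 3.58 and 17.1]). Such a polytope is described by bounds on the sums $e_S^Tz$. A nonempty intersection of two such polytopes is a lattice polytope (cf. [4], [16]).

(F2) An objective $\psi$ on $\mathbb Z^n$ is $M^\natural$-convex if and only if $\psi=\bar\psi$ on $\mathbb Z^n$ and all its cells are generalized polymatroids [6, Theorem 6.43].

THEOREM 4.2 *Assume that $e_1-e_2\in E$.*

*(a) Every $\psi\in\Psi$ is $M^\natural$-convex.*

*(b) If $n\ge3$ and $\Psi$ has property $(I_3)$, then every $\psi\in\Psi$ is sum-separable.*

**Proof** Write $\delta_i=\delta_{e_i}$. Proposition 2.3(c), with $d=e_i-e_j$ and $a=e_i$, gives

$$\delta_i\delta_j\psi\ge0\qquad(i\ne j,\ \psi\in\Psi).\tag{4.1}$$

(a) Suppose that an edge of a cell of $\psi$ contains lattice points $z$ and $z+e_S$ with $|S|\ge2$. For $i\in S$, (4.1) and (2.5) give $\delta_{e_i}\delta_{e_S-e_i}\psi\ge0$. By Proposition 2.3(d), the edge contains $z+e_i$, which is impossible. So, by Proposition 4.1, all edges are parallel to vectors $e_i$ or $e_i-e_j$. Now apply (F1), (F2) and Proposition 2.3(a).

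(b) Let $F$ be a facet of a full-dimensional cell. By (F1) it has a normal $e_S$. Suppose that $2\le|S|\le n-1$. Each edge direction of $F$ is supported either in $S$ or in its complement. These directions span $e_S^\perp\ne\mathbf 1^\perp$, so one of them is a unit vector $e_l$ with $l\notin S$.

At an endpoint of this edge, the tangent cone of $F$ is the direct sum of two pointed cones, supported in $S$ and in its complement. The first is nonzero because $|S|\ge2$. Hence $F$ has a two-dimensional face parallel to $e_l$ and to some $e_i-e_j$ with $i,j\in S$. Its plane contains no other edge direction, so this face is a rectangle.

After a permutation and a translation, we obtain a two-dimensional tile containing $e_1,e_2,e_1+e_3,e_2+e_3$. This tile and its two images under cyclic permutations of the first three coordinates meet exactly in $\frac12(e_1+e_2+e_3)$. This contradicts (2.4).

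Thus all facets have normals $e_i$ or $\mathbf 1$. So $\bar\psi$ is affine on each of the polytopes

$$z+\{y\in[0,1]^n:\ t\le\mathbf 1^Ty\le t+1\},\qquad z\in\mathbb Z^n,\ t=0,\dots,n-1.\tag{4.2}$$

Taking $t=1$, we get for distinct $i,j,l$

$$\psi(z+e_i+e_j)+\psi(z+e_l)=\psi(z+e_i+e_l)+\psi(z+e_j),$$

that is, $\delta_i\delta_j\psi=\delta_i\delta_l\psi$. Hence $\nu=\delta_i\delta_j\psi$ does not depend on the pair $i\ne j$. Moreover, $\delta_l\nu=\delta_i\delta_j\delta_l\psi=\delta_i\nu$, so $\nu(z)$ depends only on $\mathbf 1^Tz$. It is nonnegative by (4.1).

Choose $\theta_0:\mathbb Z\to\mathbb R$ having these values as second differences. All mixed differences of $\psi(z)-\theta_0(\mathbf 1^Tz)$ vanish, so this function equals $\sum_i\theta_i(z_i)$. Since $E$ spans $\mathbb R^n$, it contains the unit vectors. Proposition 2.3(c), with $d=e_j$ and $a=e_i$, gives $\delta_i\delta_i\psi\ge\delta_i\delta_j\psi=\nu$. So each $\theta_i$ has nonnegative second differences. $\square$

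## 5 The $L^\natural$-convex case

We now assume that $e_1-e_2\notin E$. By Proposition 4.1, all vectors in $E$ have the form $\pm e_S$.

For a tile $F$, let $W(F)$ be the linear space parallel to its affine hull. We call a subspace of $\mathbb R^n$ *multiplicative* if it is closed under the coordinatewise product. Such a subspace is spanned by indicator vectors of pairwise disjoint sets. In particular, the multiplicative hyperplanes are $\{z_i=0\}$ and $\{z_i=z_j\}$. Our goal is to show that every $W(F)$ is multiplicative.

PROPOSITION 5.1 *Let $V=\{0\}$ or $V=\mathbb R\mathbf 1$. If $W(F)+V$ is multiplicative for all two-dimensional tiles $F$, then it is multiplicative for all tiles.*

**Proof** Dimensions $0$ and $1$ are clear. Let $\dim F=t\ge3$ and use induction. Choose facets $F_1,\dots,F_t$ of $F$ whose normals in $W(F)$ are linearly independent. Let $w_1,\dots,w_t$ be the dual basis of $W(F)$. Then $W(F_l)$ is spanned by the $w_i$ with $i\ne l$. Since $t\ge3$, any $w_i$ and $w_j$ lie in a common $W(F_l)$. Their product therefore lies in $W(F_l)+V\subseteq W(F)+V$. As $\mathbf 1$ is the unit of the product, the assertion follows. $\square$

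Let $\Pi$ be a two-dimensional tile, with independent edge directions $e_S$ and $e_T$. If $S$ and $T$ are disjoint or nested, then $W(\Pi)$ is multiplicative. Otherwise we call $\Pi$ *crossing*. In that case the sets

$$A=S\setminus T,\qquad B=T\setminus S,\qquad C=S\cap T$$

are nonempty. The space $W(\Pi)$ consists of the vectors that take constant values $\alpha,\beta,\alpha+\beta$ on $A,B,C$ and vanish elsewhere. Its only nonzero $0$-$1$ vectors are $e_S$ and $e_T$, so $\Pi$ is a parallelogram. After a translation we may assume that

$$0,\ e_S,\ e_T,\ e_S+e_T\in\Pi.\tag{5.1}$$

PROPOSITION 5.2 *For a crossing tile, $S\cup T=\{1,\dots,n\}$. Consequently, $W(F)+\mathbb R\mathbf 1$ is multiplicative for every tile $F$.*

**Proof** Let $\Pi$ be a face of a cell of $\psi$, and put $U=S\cup T$.

Suppose that $|A|=1$. For each $i\in U$, the vector $e_U-e_i$ is then a permutation of $e_T$, so it lies in $E$. Proposition 2.3(c), with $a=e_U$, gives $\delta_{e_U}\delta_{e_i}\psi\ge0$. By (2.5), $\delta_{e_U}\delta_{e_C}\psi\ge0$. Since $\Pi$ contains $0$ and $e_U+e_C=e_S+e_T$, Proposition 2.3(d) gives $e_C\in\Pi$. But $e_C\notin W(\Pi)$. Hence $|A|\ge2$.

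Suppose now that some index $j$ lies outside $U$. Let $\sigma$ exchange an element of $A$ with one of $B$, and an element of $C$ with $j$. The point

$$x=\tfrac12(e_S+e_T)=e_C+\tfrac12e_{A\cup B}\in\Pi$$

satisfies $x-\sigma x\in\mathbb Z^n$. So $\Pi'=\sigma\Pi+x-\sigma x$ is a tile containing $x$.

Let $w\in W(\Pi)$ have the values $\alpha,\beta,\alpha+\beta$, and assume that $\sigma w\in W(\Pi)$. Since $\sigma w$ is constant on $A$ and $|A|\ge2$, we get $\alpha=\beta$. Since it vanishes at $j$, we get $\alpha+\beta=0$. Thus $w=0$, and $\Pi\cap\Pi'=\{x\}$. As $x\notin\mathbb Z^n$, this contradicts (2.4).

Therefore $U=\{1,\dots,n\}$, and $W(\Pi)+\mathbb R\mathbf 1$ is spanned by $e_A,e_B,e_C$. It is thus multiplicative, and Proposition 5.1 gives the second assertion. $\square$

PROPOSITION 5.3 *There is no crossing tile.*

**Proof** Let $\Pi$ be crossing and satisfy (5.1). We may assume $|A|\le|B|$.

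The tile $\Pi$ is a face of a full-dimensional cell, and $\mathbf 1\notin W(\Pi)$. So this cell has a facet $F\supseteq\Pi$ with $\mathbf 1\notin W(F)$. Let $a$ be its normal, scaled so that $a^T\mathbf 1=1$, and write $a(R)=a^Te_R$. We have $F\subseteq a^\perp$ and $a(S)=a(T)=0$. By Proposition 5.2, the sets $A,B,C$ partition $\{1,\dots,n\}$, so

$$a(A)=a(B)=1,\qquad a(C)=-1.\tag{5.2}$$

Consider the full-dimensional cylinder $\Gamma=F+\mathbb R\mathbf 1$. Its facets are the sets $F'+\mathbb R\mathbf 1$, where $F'$ is a facet of $F$. By Proposition 5.2, they are parallel to hyperplanes $\{z_i=z_j\}$. So $\Gamma$ is described by inequalities $z_i-z_j\le\gamma_{ij}$ with integer right-hand sides. It follows that

$$x\in\Gamma,\ t\in\mathbb R\quad\Longrightarrow\quad\lfloor x+t\mathbf 1\rfloor\in\Gamma.\tag{5.3}$$

We claim that

$$|R|=|A|\ \text{ and }\ z,\,z+e_R\in\Gamma\cap\mathbb Z^n\quad\Longrightarrow\quad a(R)\ge0.\tag{5.4}$$

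Indeed, $v=\mathbf 1-e_R$ is a permutation of $e_T=\mathbf 1-e_A$, so $v\in E$. The segments $z+e_R+j\mathbf 1+[0,v]$, $j\in\mathbb Z$, lie in $\Gamma$. If $a(R)<0$, then $a^Tv>1$. Since $a^T\mathbf 1=1$, one of the open segments then meets $\Gamma\cap a^\perp=F$. By Proposition 2.3(b) it lies in $F$, which is impossible because $a^Tv\ne0$. This proves (5.4).

Choose $y\in\Gamma$ with pairwise distinct coordinates. List the elements of each of $A$, $B$ and $C$ in decreasing order of $y_i$, and regard these lists as words. The cylinder $\Gamma$ contains $0$, $\mathbf 1$, $e_S$, $e_T$ and $e_C=e_S+e_T-\mathbf 1$. For small $\varepsilon>0$, the point

$$x=\tfrac{1-\varepsilon}4\,(e_C+e_S+\mathbf 1)+\varepsilon y\in\Gamma$$

has coordinates in $(0,1)$ that decrease strictly along the word $CAB$. As $t$ grows from $0$, the coordinates of $\lfloor x+t\mathbf 1\rfloor$ therefore increase one at a time, in the periodic order $CABCAB\cdots$.

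Call a block of $|A|$ consecutive letters a *window*, and call the sum of the corresponding $a_i$ its *weight*. By (5.3) and (5.4), all windows of $CABCAB\cdots$ have nonnegative weight. Replacing $e_S$ by $e_T$ gives the same for $CBACBA\cdots$. In particular, all windows of the words $BCA$ and $ACB$ have nonnegative weight.

Finally, consider the periodic word with period $ACBC$. Since $|A|\le|B|$, each of its windows lies in a subword $ACB$ or $BCA$, and so has nonnegative weight. The window $A$ has weight $1$. But by (5.2), the weights of all windows starting in one period add up to

$$|A|\,\big(a(A)+a(B)+2a(C)\big)=0.$$

This is a contradiction. $\square$

The hyperplanes $z_i=t$ and $z_i-z_j=t$, $t\in\mathbb Z$, cut $\mathbb R^n$ into lattice simplices. These form the *Freudenthal triangulation*.

THEOREM 5.4 *If $e_1-e_2\notin E$, then every $\psi\in\Psi$ is $L^\natural$-convex.*

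**Proof** By Propositions 5.3 and 5.1, $W(F)$ is multiplicative for every tile $F$. So the facets of the full-dimensional cells of $\psi$ lie in the hyperplanes just listed, and $\bar\psi$ is affine on each Freudenthal simplex.

Let $z,z'\in\mathbb Z^n$ and $x=\frac12(z+z')$. The points $\lceil x\rceil$ and $\lfloor x\rfloor$ differ by a $0$-$1$ vector, so they lie in one such simplex. Their midpoint is $x$. With Proposition 2.3(a) we obtain

$$\psi(\lceil x\rceil)+\psi(\lfloor x\rfloor)=2\bar\psi(x)\le\psi(z)+\psi(z').\qquad\square$$

## 6 The classes of objectives for which strong duality holds

We can now prove the main result.

THEOREM 6.1 (classification of the exact classes) *Let $m\ge2$ and $r+n\ge2$, and let $\mathcal H$ satisfy $(A_c)$ and $(A_{inv})$. The following statements are equivalent.*

*(i) $\mathcal H$ is $m$-exact.*

*(ii) $D_{FL}=D_L$ for every problem $(P)$ with $f_1,\dots,f_m\in\mathcal H$ and affine $g$.*

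*(iii) $\operatorname{vmax}D_{FL}=\operatorname{vmax}D_L$ for every such problem.*

*(iv) There is a vector $c\in\mathbb R^r$ such that every $h\in\mathcal H$ has the form*

$$h(u,z)=\varphi_h\big(u-(\mathbf 1^Tz)c\big)+\psi_h(z),\qquad (u,z)\in G,$$

*with $\varphi_h$ convex, and at least one of the following holds:*

- *(L) all $\psi_h$ are $L^\natural$-convex;*
- *(M) all $\psi_h$ are $M^\natural$-convex, and $m=2$ or $n\le2$;*
- *(S) all $\psi_h$ are sum-separable.*

**Proof**

"(i) $\Rightarrow$ (iv)". By Theorem 2.2, $\mathcal H$ has property $(I_2)$, and also $(I_3)$ if $m,n\ge3$. Theorem 3.1 gives the required form of $h$. By Remark 3.1, the class $\Psi$ inherits these properties. If $n\le1$, then (L) holds by Proposition 2.3(a). Let $n\ge2$. If $e_1-e_2$ is not an edge direction of $\Psi$, Theorem 5.4 gives (L). Otherwise Theorem 4.2 gives (M) when $m=2$ or $n=2$, and (S) when $m,n\ge3$.

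"(iv) $\Rightarrow$ (ii)". By Theorem 2.1 and Remark 3.1, it suffices to show that any $m$ of the functions $\psi_h$ are compatible. In case (M) with $m=2$, this follows from (F1) and (F2).

In each of the other cases, $\psi_h=\bar\psi_h$ on $\mathbb Z^n$, and $\mathbb R^n$ is covered by a fixed family of lattice polytopes on which all $\bar\psi_h$ are affine:

- In case (L), take the Freudenthal simplices. It is known that an $L^\natural$-convex function has a convex extension that is affine on each of them [6, Section 7.7].
- In case (S), take the polytopes (4.2), whose vertices are integer. The piecewise linear interpolants of the $\theta_i$ give a convex extension of $\psi_h$ that is affine on each of them. This extension is therefore $\bar\psi_h$.
- In case (M) with $n\le2$, the polytopes (4.2) serve again, by (F1) and (F2).

Suppose that $x$ lies in a cell of each of the $m$ functions. Then $x$ is in the relative interior of a face of one of these polytopes. An affine function that attains its minimum over this face at $x$ is constant on it. So the vertices of the face lie in all $m$ sets of minimizers, which proves compatibility.

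"(ii) $\Rightarrow$ (iii)" is trivial.

"(iii) $\Rightarrow$ (i)". Let $\bar x$ be a supported solution to the unconstrained problem. Taking $q=0$ gives $f(\bar x)\in D_L$. By weak duality, $f(\bar x)\in\operatorname{vmax}D_L=\operatorname{vmax}D_{FL}$. $\square$

The same arguments give a converse to the discrete Fenchel duality theorem in its integer form.

COROLLARY 6.2 *Let $n\ge2$, and let $\Psi$ be a nonempty set of functions $\mathbb Z^n\to\mathbb Z$ of superlinear growth. Assume that, together with $\psi$, it contains $z\mapsto t\psi(\sigma z+b)+p^Tz$ for all integers $t\ge1$, all $b,p\in\mathbb Z^n$ and all permutations $\sigma$. Then*

$$\min_{z\in\mathbb Z^n}\{\psi_1(z)+\psi_2(z)\}=\max_{p\in\mathbb Z^n}\{-\psi_1^*(p)-\psi_2^*(-p)\}\quad\text{for all }\psi_1,\psi_2\in\Psi\tag{6.1}$$

*if and only if all members of $\Psi$ are $L^\natural$-convex or all are $M^\natural$-convex.*

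**Proof** The "if" part is Murota's theorem [6, Theorem 8.21].

For the converse, note that $\min(\bar\psi_1+\bar\psi_2)$ lies between the two sides of (6.1). Apply (6.1) to $t\psi_1-s^T(\cdot)$ and $t\psi_2$, with $s\in\mathbb Z^n$. It follows that the conjugates of $\psi_1+\psi_2$ and $\bar\psi_1+\bar\psi_2$ agree at all rational points. By continuity they agree everywhere. So (2.3) holds, and $\psi_1,\psi_2$ are compatible. Adding real linear functions to the members of $\Psi$ creates no new sets of minimizers, and hence yields an invariant class with property $(I_2)$. Theorems 4.2(a) and 5.4 complete the proof. $\square$

*Example 6.1* The restriction on $m$ in (M) can be seen directly. For $G=\mathbb Z^3$ and $i=1,2,3$, let

$$f_i(z)=(\mathbf 1^Tz-z_i-1)^2+\sum_{j=1}^3z_j(z_j-1).$$

These functions are laminar convex and hence $M^\natural$-convex [6, Section 6.3]. They take nonnegative integer values and have no common zero. So $e_1$, with $f(e_1)=(1,0,0)^T$, is a supported solution to the unconstrained problem. On the other hand, $\bar f_i(\frac12\mathbf 1)=0$ for all $i$. Thus every $y\in D_{FL}$ satisfies $\lambda^Ty\le0$ for some $\lambda\in\operatorname{int}\mathbb R^3_+$, and $f(e_1)\notin D_{FL}$.

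*Example 6.2* Neither permutations nor translations can be omitted from $(A_{inv})$. For any single objective $h$, the functions $h+a^T(\cdot)+\text{const}$ form a class that is $m$-exact for all $m$. Indeed, suppose that $\bar x$ minimizes $\sum_i\lambda_i(h+a_i^T(\cdot))$ with $\sum_i\lambda_i=1$. Then (2.1) holds with $\mu=\lambda$ and $p_i=a_i-\sum_j\lambda_ja_j$.

Let $G=\mathbb Z^3$. If $h(z)=z^TQz$ with $Q$ positive definite, the class is invariant under translations. When $Q$ has off-diagonal entries of both signs, $h$ is neither $L^\natural$-convex nor $M^\natural$-convex. If instead $h(0)=2$ and $h(z)=\|z\|^2$ for $z\ne0$, the class is invariant under permutations, and $h$ has no convex extension.

*Example 6.3* The growth condition in $(A_c)$ cannot be omitted either. On $\mathbb Z^n$, let $h(0)=1$ and $h=0$ elsewhere. The functions $h(z-b)+a^Tz$ form a class satisfying $(A_{inv})$. If $\bar x$ minimizes a positively weighted sum of $m$ of them, then $\sum_i\lambda_ia_i=0$ and $\bar x\ne b_i$ for all $i$. So (2.1) holds with $p_i=a_i$. The class is thus $m$-exact, although $h$ has no convex extension.

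*Remark 6.1*

(a) By [1, Theorems 5.3 and 5.4], $\operatorname{vmax}D_1=\operatorname{vmax}D_\alpha=\operatorname{vmax}D_{FL}$ for arbitrary proper functions $f_i$. For unconstrained problems we also have $D_F=D_{FL}$. So Theorem 6.1 applies to all four duals in [1] that use the individual conjugates. For invariant classes and affine constraints, it determines exactly when the above chain of equalities always extends to Jahn's dual.

(b) For $n=0$, condition (iv) is convexity. For all $r$ and $n$ with $r+n\ge2$, an invariant class that is $3$-exact is $m$-exact for every $m\ge2$.

(c) Statements (ii) and (iii) compare two duals. They do not exclude a gap between a constrained integer problem and $(D_L)$. We have also not treated objectives with smaller domains than $G$, or objectives drawn from different classes as in [7].

## References

[1] Boţ, R. I. and Wanka, G. (2004). An Analysis of Some Dual Problems in Multiobjective Optimization (I), *Optimization*, **53**, 281–300.

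[2] Jahn, J. (1983). Duality in Vector Optimization, *Mathematical Programming*, **25**, 343–353.

[3] Boţ, R. I., Kassay, G. and Wanka, G. (2005). Strong Duality for Generalized Convex Optimization Problems, *Journal of Optimization Theory and Applications*, **127**, 45–70.

[4] Edmonds, J. (1970). Submodular Functions, Matroids, and Certain Polyhedra, in: Guy, R. et al. (eds.), Combinatorial Structures and Their Applications, Gordon and Breach, New York, 69–87.

[5] Fujishige, S. (2005). Submodular Functions and Optimization, 2nd edition, Elsevier, Amsterdam.

[6] Murota, K. (2003). Discrete Convex Analysis, SIAM, Philadelphia.

[7] Murota, K. and Tamura, A. (2021). Discrete Fenchel Duality for a Pair of Integrally Convex and Separable Convex Functions, arXiv:2108.10502.

[8] Iwamasa, Y. (2026). Towards Discrete Convex Analysis over Classical Root Systems, arXiv:2608.16090.

[9] Gul, F. and Stacchetti, E. (1999). Walrasian Equilibrium with Gross Substitutes, *Journal of Economic Theory*, **87**, 95–124.

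[10] Danilov, V. I. and Koshevoy, G. A. (2004). Discrete Convexity and Unimodularity I, *Advances in Mathematics*, **189**, 301–324.

[11] Baldwin, E. and Klemperer, P. (2019). Understanding Preferences: "Demand Types", and the Existence of Equilibrium with Indivisibilities, *Econometrica*, **87**, 867–932.

[12] Tardella, F. (2008). Existence and Sum Decomposition of Vertex Polyhedral Convex Envelopes, *Optimization Letters*, **2**, 363–375.

[13] Geoffrion, A. M. (1968). Proper Efficiency and the Theory of Vector Maximization, *Journal of Mathematical Analysis and Applications*, **22**, 618–630.

[14] Rockafellar, R. T. and Wets, R. J.-B. (1998). Variational Analysis, Springer-Verlag, Berlin.

[15] Dutour Sikirić, M. and Garber, A. (2018). Periodic Triangulations of $\mathbb Z^n$, arXiv:1810.10911.

[16] Frank, A. and Tardos, É. (1988). Generalized Polymatroids and Submodular Flows, *Mathematical Programming*, **42**, 489–563.
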